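\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Er}{E_{\rm real}}
\newcommand{\Ep}{E_{\rm peak}}
\newcommand{\Eb}{E_{\rm bin}}
\newcommand{\hS}{\hat{\mathcal S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Binary Signaling Costs at Most a Factor $\pi/2$ in Energy in Many-User Unsourced Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the best binary codes with the best real codes for unsourced random access over the Gaussian channel, when the number of users, the number of messages and the frame length grow proportionally. At every user density, payload and per-user error probability, binary signaling needs at most $\pi/2$ times ($1.96$ dB) the energy of optimal real signaling, and exactly the energy of optimal peak-limited signaling. The proof converts many parallel copies of an arbitrary codebook into one binary codebook, with vanishing relative bandwidth overhead. It covers independent uniform messages and messages that are correlated within independent clusters. For clustered messages, the constant $\pi/2$ is the best possible at every error probability below $1/2$. For independent messages, the loss is not always zero: for each effective payload above one bit, there is a density at which binary codes are strictly suboptimal at low signal-to-noise ratio. The comparisons are asymptotic.
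\end{abstract}

\section{Introduction}

In \textit{unsourced random access} (URA) \cite{Pol}, many devices share one codebook, and the receiver has to list the messages that were sent. The figure of merit is the least energy that meets a target per-user probability of error (PUPE). The devices are meant to be cheap, so it matters whether they can be restricted to binary (BPSK) symbols.

A standard benchmark is the many-user limit, in which the user density and the payload stay fixed as the frame grows. Achievability and converse bounds for this limit, with common or individual codebooks, appear in \cite{Pol,ZPT,KAFP,HRV,Kow}. See \cite{KOND} for a recent replica analysis and \cite{ARF} for a survey. These bounds do not match in general, so they do not identify the optimal codes.

Glebov, Rybin, Andreev and Frolov \cite{GRAF} asked whether binary signaling restricts energy efficiency. They derived random-coding bounds for Gaussian and binary ensembles and found that the two nearly coincide for the parameters they evaluated. Universality theorems \cite{KM} likewise show that i.i.d.\ Gaussian and binary matrices give the same limiting mutual information. Both results compare two \emph{ensembles}, neither of which need be optimal. To our knowledge, no bound uniform in the system parameters was known for the loss of the best binary code against the best real code.

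We prove such a bound without computing either optimum. Let $\Er$, $\Ep$ and $\Eb$ be the minimal energies of real, peak-limited and binary codes in the many-user limit. Theorem~\ref{th:main} states that
\[
\Er\le\Ep=\Eb\le\frac{\pi}{2}\,\Er
\]
for independent and for clustered messages. It follows from an emulation result for arbitrary codebooks (Theorem~\ref{th:emul}). Two converses complete the picture. Theorem~\ref{th:tight} shows that the ratio $\pi/2$ is approached by suitable clustered traffic. Theorem~\ref{th:strict} shows that $\Eb>\Er$ occurs even for independent uniform messages, at particular densities and with PUPE close to that of guessing. The largest ratio for independent messages remains open.

The constant has a familiar source: the sign of a Gaussian variable keeps a fraction $2/\pi$ of its energy in its linear part. This underlies Boolean-function multiplexing \cite{Tit} and Nesterov's rounding \cite{Nes}. The difficulty in multiple access is the remaining energy. As interference, it grows with the number of users. It can be moved to spare dimensions, as in Kashin representations \cite{LV} and tone reservation \cite{BF}, but at high load a constant bandwidth overhead costs an unbounded factor in the sum-rate energy bound. Our main step is to make all users leave this energy in \emph{the same vanishing fraction} of the dimensions.

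Section~\ref{sec:model} defines the model, Section~\ref{sec:ach} gives the construction, Section~\ref{sec:conv} proves the converses, and Section~\ref{sec:disc} discusses the scope of the results.

\textsl{Notation}: bold letters denote column vectors and matrices, $[n]=\{1,\dots,n\}$ and $(a)_+=\max(a,0)$. Logarithms are natural unless a base is shown. The standard normal density and tail are $\phi$ and $Q$. The Kronecker product, entrywise power and Frobenius norm are $\otimes$, $\bm G^{\circ m}$ and $\norm{\cdot}_F$. A sign vector has entries $\pm1$.

\section{System model}\label{sec:model}

A codebook $\bm A\in\R^{n\times M}$ has columns $\bm a_W$, $W\in[M]$. The $K_a$ active users hold messages $W_1,\dots,W_{K_a}$, and $x_W$ counts the users holding $W$. The receiver observes
\[
\bm y=\bm A\bm x+\bm z,\qquad \bm z\sim\mathcal N(\bm 0,\bm I_n).
\]
It knows $K_a$ and outputs a list $\hS\subseteq[M]$ of size $K_a$. As in \cite{GRAF}, the PUPE is $P_e=K_a^{-1}\sum_i\Pr[W_i\notin\hS]$. Decoders may be randomized, since their randomness can be fixed afterwards.

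We consider three classes of codebooks with energy $nP$. A \emph{real} codebook has $\norm{\bm a_W}^2\le nP$. A \emph{peak-limited} one has entries in $[-\sqrt P,\sqrt P]$. A \emph{binary} one has entries $\pm\sqrt P$.

\begin{define}
In \emph{independent traffic} with load $\lambda\in(0,1)$, the messages are i.i.d.\ uniform on $[M]$ and $K_a/M\to\lambda$. The effective payload is $\log_2(1/\lambda)$ bits. \emph{Clustered traffic} is specified by a random $k$-element subset of $[m]$. The message set is $[L_0]\times[m]$, and each of the $L_0$ clusters activates an independent copy of this subset, so $K_a=kL_0$.
\end{define}

\begin{define}
Fix the traffic, a density $\mu>0$ and a target $\epsilon\in(0,1)$. An energy $E>0$ is \emph{achievable} in a class if some sequence of codes in that class has $n\to\infty$, $K_a/n\to\mu$, $nP\to E$ and $\limsup P_e\le\epsilon$. The infima of achievable energies in the three classes are $\Er$, $\Ep$ and $\Eb$.
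\end{define}

Ratios of these energies are also ratios of energies per bit.

\begin{define}
A codebook $\bm B\in\R^{N\times LM}$ \emph{emulates $L$ copies} of $\bm A\in\R^{n\times M}$ if $\bm R\bm B=\bm I_L\otimes\bm A$ for some matrix $\bm R$ with orthonormal rows.
\end{define}

In this case $N\ge nL$. After multiplying its observation by $\bm R$, the receiver sees exactly $L$ separate slots, each with codebook $\bm A$ and standard Gaussian noise.

\section{Achievability bounds}\label{sec:ach}

We start with two lemmas. The first multiplexes arbitrary sign vectors so that only the components we wish to keep consume bandwidth. Its proof uses a checksum in the style of \cite{VT}.

\begin{lemma}\label{lem:share}
Let $\bm H$ be a Hadamard matrix of order $N_0\ge2$, let $\mathcal V$ be the span of $r\ge1$ of its columns, and let $\delta>0$. For infinitely many $T$ there are $N\le(1+\delta)rT$ and linear maps $\Phi_1,\dots,\Phi_T:\R^{N_0}\to\R^N$, taking sign vectors to sign vectors, such that for all $\bm v\in\mathcal V$ and $\bm f\in\R^{N_0}$,
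\begin{equation}\label{eq:share}
\frac1N\ip{\Phi_{\tau'}\bm v}{\Phi_\tau\bm f}=\mathbf 1\{\tau=\tau'\}\,\frac1{N_0}\ip{\bm v}{\bm f}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm h_1,\dots,\bm h_{N_0}$ be the columns, with $\mathcal V$ spanned by the first $r$. Take an integer $p$ and a multiple $\ell$ of $p$, and put $N=N_0^\ell$. The vectors $\bm h_\sigma=\bm h_{\sigma_1}\otimes\dots\otimes\bm h_{\sigma_\ell}$, indexed by words $\sigma\in[N_0]^\ell$, are orthogonal sign vectors. Define the checksum
\[
c(\sigma)=\sum_{i:\,\sigma_i>r}i\pmod p,
\]
and let $c_0$ be its least frequent value among the $p$ residues. Call $\sigma$ \emph{useful} if $c(\sigma)\ne c_0$ and some position $i\equiv c_0-c(\sigma)\pmod p$ has $\sigma_i\le r$. Let $i(\sigma)$ be the first such position. The fraction of words that are not useful is at most
\[
\frac1p+p\Big(1-\frac r{N_0}\Big)^{\ell/p}.
\]
This is below $\delta/(1+\delta)$ if $p$ is large and $\ell$ is then sufficiently large.

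Usefulness and $i(\sigma)$ depend only on the set $\{i:\sigma_i\le r\}$. The useful words therefore split into classes of $r$ words, obtained by letting the symbol at position $i(\sigma)$ run over $[r]$. The number $T$ of classes satisfies $N\le(1+\delta)rT$. For a class $\tau$ containing $\sigma$, with $i=i(\sigma)$, put
\[
\Phi_\tau\bm f=\bm h_{\sigma_1}\otimes\dots\otimes\bm h_{\sigma_{i-1}}\otimes\bm f\otimes\bm h_{\sigma_{i+1}}\otimes\dots\otimes\bm h_{\sigma_\ell}.
\]
This map preserves sign vectors. If $j\le r$, then $\Phi_\tau\bm h_j$ is indexed by the $j$-th word of class $\tau$. If $j>r$, it is indexed by a word with checksum $c(\sigma)+i=c_0$, which lies in no class. Thus \eqref{eq:share} holds for columns of $\bm H$, and by linearity in general.
\end{proof}

The second lemma handles the random number of users in a slot. A \emph{Poisson code} of intensity $\lambda'$ is a codebook with a decoder of unrestricted list size, used with i.i.d.\ Poisson$(\lambda')$ counts $x_W$. Its \emph{list fraction} is $\E|\hS|/M$, and its \emph{miss fraction} is $\E\sum_{W\notin\hS}x_W/(\lambda'M)$. With $\bm e_W$ the standard unit vector, we have the identity
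\begin{equation}\label{eq:palm}
\E[x_Wh(\bm x)]=\lambda'\,\E h(\bm x+\bm e_W).
\end{equation}

\begin{lemma}\label{lem:poisson}
(a) If $E$ is achievable in a class for independent traffic, there are Poisson codes in that class with $\lambda'\to\lambda$, $M/n\to\mu/\lambda$, $nP\to E$, list fraction tending to $\lambda$, and miss fraction at most $\epsilon+o(1)$.

(b) Let a Poisson code have codebook $\bm A$, intensity $\lambda'<1$, list fraction $\lambda''$ and miss fraction $\epsilon'$. With codebook $\bm I_L\otimes\bm A$ and $K_a=\lfloor\lambda'ML\rfloor$ i.i.d.\ uniform messages, one can attain $P_e\le\epsilon'+(\lambda''/\lambda'-1)_++o(1)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
(a) Take a code for $K=K_a$ users and set $\lambda'M=K-K^{2/3}/2$. The Poisson number $K'$ of users lies in $[K-K^{2/3},K]$ with probability tending to one, and the complementary event contributes $o(K)$ expected misses. Append to each codeword a vector $\bm b_W$ of $n_1=\lceil n^{3/4}\rceil$ independent uniform symbols $\pm\sqrt P$. Let $\bm y_1$ be the output in these positions.

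For each integer $0\le j\le K^{2/3}$, the receiver adds $j$ original codewords with i.i.d.\ uniform messages to the first $n$ outputs and runs the original decoder. This gives a list $\hS_j$. For $j=K-K'$, the expected number of missed users is at most $KP_e$. The number of users covered by $\hS_j$ and its estimate are
\[
N_j=\sum_{W\in\hS_j}x_W,\qquad \hat N_j=\frac1{n_1P}\sum_{W\in\hS_j}\ip{\bm b_W}{\bm y_1}.
\]
Given $\bm x$ and the lists, $\hat N_j$ is an average of $n_1$ i.i.d.\ variables with mean $N_j$ and second moment at most $3K\norm{\bm x}^2+K/P$. Both $\E\norm{\bm x}^2$ and $1/P$ are $O(K)$. Hence
\[
\E\max_j|\hat N_j-N_j|=O\big((K^{2/3}K^2/n_1)^{1/2}\big)=o(K).
\]
Output the list with the largest $\hat N_j$, and fix the appended symbols so that the miss fraction is no larger than its average.

(b) Decode each slot separately. The counts in any two slots converge in total variation to independent Poisson vectors. So the combined list has size $(\lambda''M+o(1))L$ in probability, and by \eqref{eq:palm} it misses $W_1$ with probability $\epsilon'+o(1)$. Pad the list, or delete uniformly chosen entries, to reach size $K_a$.
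\end{proof}

\subsection{Emulation of an arbitrary codebook}

\begin{theorem}\label{th:emul}
Let $\bm A\in\R^{n\times M}$ be a real codebook with energy $E>0$, and let $\delta>0$. There is a matrix $\tilde{\bm A}$ with $\norm{\tilde{\bm a}_W-\bm a_W}\le\delta$ for all $W$ such that, for infinitely many $L$, a binary codebook with
\[
\text{length }N\le(1+\delta)nL\quad\text{and energy }E'=\Big(\frac\pi2+\delta\Big)E
\]
emulates $L$ copies of $\tilde{\bm A}$. If $\bm A$ is peak-limited with energy $E$, the same holds with $E'=E$.
\end{theorem}

\begin{proof}
Let $q$ be a power of two, and let $\bm p_1,\dots,\bm p_q$ be the columns of a Hadamard matrix of order $q$. Let $(\bm\Xi,\bm w)$ be uniform on $\Omega=\{\pm1\}^{n\times q}\times\{\pm1\}^t$. Put $\bm\xi^{(j)}=\bm\Xi\bm p_j/\sqrt q$. These $q$ vectors have a common law, that of $\bm\xi=\bm\xi^{(1)}$, and their $nq$ coordinates are orthonormal random variables. Exchangeability within each row gives $\E[\bm\Xi\mid\bm\xi^{(j)}]=\bm\xi^{(j)}\bm p_j^T/\sqrt q$. Therefore
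\begin{equation}\label{eq:mean}
\E[\bm\xi^{(j')}\mid\bm\xi^{(j)},\bm w]=\bm 0\qquad(j'\ne j).
\end{equation}

The compact convex set $\{\E[\varphi(\bm\xi)\bm\xi]:|\varphi|\le1\}$, a set of Chow parameters \cite{Chow}, has support function $\bm v\mapsto\E|\ip{\bm\xi}{\bm v}|$. This function is $1$-Lipschitz. By the central limit theorem, it converges to $\sqrt{2/\pi}$ uniformly on the unit sphere as $q\to\infty$. For large $q$ the set thus contains the ball of radius $(\pi/2+\delta)^{-1/2}$, and
\[
\bm a_W=\sqrt{E'}\,\E[\varphi_W(\bm\xi)\bm\xi]\quad\text{for some }|\varphi_W|\le1.
\]
Choose $F_W(\bm\xi,\bm w)\in\{\pm1\}$ whose average over $\bm w$ is within $2^{-t}$ of $\varphi_W(\bm\xi)$. Put $\tilde{\bm a}_W=\sqrt{E'}\,\E[F_W(\bm\xi,\bm w)\bm\xi]$. By Bessel's inequality, $\norm{\tilde{\bm a}_W-\bm a_W}\le2^{-t}\sqrt{E'}$, which is at most $\delta$ for large $t$.

Regard functions on $\Omega$ as vectors of length $N_0=|\Omega|$. The products of coordinates of $(\bm\Xi,\bm w)$ are the columns of a Hadamard matrix. Apply Lemma~\ref{lem:share} with $\mathcal V$ spanned by the $r=nq$ entries of $\bm\Xi$. Index the $L=Tq$ slots by $(\tau,j)$, and assign to message $W$ in slot $(\tau,j)$ the binary codeword
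\[
\sqrt{E'/N}\;\Phi_\tau F_W(\bm\xi^{(j)},\bm w).
\]
Let the rows of $\bm R$ be the vectors $\Phi_\tau\xi^{(j)}_\nu/\sqrt N$, $\nu\in[n]$. They are orthonormal by \eqref{eq:share}. By \eqref{eq:share} and \eqref{eq:mean}, $\bm R$ maps the codeword to $\tilde{\bm a}_W$ in slot $(\tau,j)$ and to zero in all other slots. Finally, $N\le(1+\delta)nqT=(1+\delta)nL$.

Now let $\bm A$ be peak-limited. For each entry $a_{\nu W}$, choose a sign vector $\bm f_{\nu W}$ of length $2^t$ whose average is within $2^{-t}$ of $a_{\nu W}\sqrt{n/E}$. Let $\tilde a_{\nu W}$ be $\sqrt{E/n}$ times that average. Apply Lemma~\ref{lem:share} with $\mathcal V$ spanned by the all-ones vector $\bm 1$, obtaining a length $N_1\le(1+\delta)T$. For message $W$ in slot $\tau$, concatenate the $n$ blocks $\sqrt{E/(nN_1)}\,\Phi_\tau\bm f_{\nu W}$. Correlating block $\nu$ with the vectors $\Phi_\tau\bm 1/\sqrt{N_1}$ emulates $L=T$ copies of $\tilde{\bm A}$.
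\end{proof}

\begin{remark}
Boche and Farrell \cite{BF} showed that Walsh tone reservation with bounded peak-to-average ratio forces the fraction of information tones to vanish. There is no conflict with Theorem~\ref{th:emul}. They constrain every combination of the information tones. Here a transmitter occupies one slot, and combinations are formed only by the channel.
\end{remark}

\subsection{Energy efficiency}

\begin{theorem}\label{th:main}
For independent traffic with any load, for any clustered traffic, and for all $\mu>0$ and $\epsilon\in(0,1)$,
\[
\Er\le\Ep=\Eb\le\frac\pi2\,\Er .
\]
\end{theorem}

\begin{proof}
The classes are nested, so $\Er\le\Ep\le\Eb$. Let $E$ be achievable by real codes, and take the $j$-th code of a sequence achieving it. For independent traffic, use the sequence of Poisson codes from Lemma~\ref{lem:poisson}(a).

With the decoder fixed, the PUPE, the miss fraction and the list fraction are continuous in the codebook, by dominated convergence. Apply Theorem~\ref{th:emul} with $\delta\le1/j$ so small that passing to $\tilde{\bm A}$ changes these quantities by at most $1/j$. For clustered traffic, place in each slot as many clusters as the code serves and decode the slots separately. For independent traffic, take $L$ large and use Lemma~\ref{lem:poisson}(b).

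As $j\to\infty$, the resulting binary codes have the prescribed traffic, density tending to $\mu$, energy tending to $\pi E/2$, and $\limsup P_e\le\epsilon$. If the original codes are peak-limited, the same argument gives energy tending to $E$.
\end{proof}

\section{Converse bounds}\label{sec:conv}

We use two published inequalities.

\begin{lemma}[{\cite[Theorem 2]{BT}}]\label{lem:BT}
Let $f_1,f_2\ge0$ be integrable on the unit sphere, and let $\psi$ be bounded and nondecreasing. The integral $\iint f_1(\bm v)f_2(\bm g)\psi(\ip{\bm v}{\bm g})\,d\bm v\,d\bm g$ does not decrease when $f_1$ and $f_2$ are replaced by their symmetric decreasing rearrangements about a common pole.
\end{lemma}

\begin{lemma}[\cite{BS}]\label{lem:BS}
If $\bm G$ is symmetric and $\bm C$ is a correlation matrix, the eigenvalues of their entrywise product are majorized by those of $\bm G$.
\end{lemma}

\subsection{Clustered traffic}

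The example is a version of the Gaussian sensor network, for which uncoded transmission is optimal \cite{Gas}. Give the unit sphere of $\R^d$ the uniform probability measure. Partition it into $m$ cells of equal measure and diameter at most $d^{-2}$, and choose a point $\bm v_W$ in each cell. Make both choices symmetric under $\bm v\mapsto-\bm v$. In each cluster an event occurs in a uniform direction $\bm g$, and message $W$ is active when $\ip{\bm v_W}{\bm g}>0$. Thus $k=m/2$ almost surely.

\begin{theorem}\label{th:tight}
Fix $\epsilon\in(0,1/2)$. For this traffic and $\mu=k/d$, as $d\to\infty$,
\[
\Er\sim\frac\pi2\,\frac{\cot^2(\pi\epsilon)}{\mu^2},\qquad \Eb\sim\frac{\pi^2}4\,\frac{\cot^2(\pi\epsilon)}{\mu^2}.
\]
In particular, the constant $\pi/2$ in Theorems~\ref{th:emul} and~\ref{th:main} cannot be lowered.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to bound $\Er$ from above and $\Eb$ from below. Let $\mathcal H_{\bm g}$ be the hemisphere centered at $\bm g$. The cells that meet its boundary have total measure $O(d^{-3/2})$, uniformly in $\bm g$. Also, $\mathcal H_{\bm g}\triangle\mathcal H_{\bm g'}$ has measure $\angle(\bm g,\bm g')/\pi$. For uniform $\bm v$, put $\rho=\E|v_1|\sim\sqrt{2/(\pi d)}$.

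\emph{Real codes.} Give each cluster its own $d$ coordinates and the codewords $\sqrt E\bm v_W$, where $E=\gamma d/(k\rho)^2$. The active $\bm v_W$ sum to $k(\rho\bm g+O(d^{-3/2}))$. Hence the output $\bm y$ of the cluster satisfies $\angle(\bm y,\bm g)\to\operatorname{arccot}\sqrt\gamma$ in probability. The list $\{W:\ip{\bm v_W}{\bm y}>0\}$ has $k$ elements and PUPE $\E\angle(\bm y,\bm g)/\pi+o(1)$. Any fixed $\gamma>\cot^2(\pi\epsilon)$ therefore suffices for large $d$.

\emph{Information delivered by a binary code.} Within a cluster, $x_W=(1+\sgn\ip{\bm v_W}{\bm g})/2$. For any signs $b_W$, the arcsine formula and $|\arcsin u-u|\le|u|^3$ give
\begin{align*}
\operatorname{Var}\sum_Wb_Wx_W&=\frac1{2\pi}\sum_{W,W'}b_Wb_{W'}\arcsin\ip{\bm v_W}{\bm v_{W'}}\\
&\le\frac{m^2}{2\pi}\big[(\rho+d^{-2})^2+O(d^{-3/2})\big]=(1+o(1))\frac{4k^2}{\pi^2d}.
\end{align*}
Here we used $\norm{\sum_Wb_W\bm v_W}\le\max_{\norm{\bm u}=1}\sum_W|\ip{\bm v_W}{\bm u}|\le m(\rho+d^{-2})$. The clusters are independent, and $n/L_0\to d$. Bounding the entropy of each output symbol by that of a Gaussian, any binary sequence achieving $E$ satisfies
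\begin{equation}\label{eq:cap}
\limsup_{L_0\to\infty}\frac{I(\bm g_1,\dots,\bm g_{L_0};\bm y)}{L_0}\le\frac d2\log\Big(1+(1+o(1))\frac{4\mu^2E}{\pi^2}\Big).
\end{equation}

\emph{Information required by the decoder.} Fix a cluster and an output $\bm y$. Let $p$ be the posterior density of its direction, and let $p^*$ be the rearrangement of $p$ about a pole $\bm e$. Let $\alpha$ be the mean of $\angle(\bm g,\bm e)$ under $p^*$.

For every set $\mathcal A$, the mean measure of $\mathcal A\triangle\mathcal H_{\bm g}$ under $p$ is at least $\alpha/\pi$. Indeed, by Lemma~\ref{lem:BT} this mean does not increase when $p$ becomes $p^*$ and $\mathcal A$ becomes a cap. Under $p^*$, reflection in $\bm v^\perp$ shows that $\Pr[\bm v\in\mathcal H_{\bm g}]$ is at least $1/2$ for $\bm v\in\mathcal H_{\bm e}$ and at most $1/2$ otherwise. So $\mathcal H_{\bm e}$ is the best set, and it gives $\alpha/\pi$.

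Take $\mathcal A$ to be the union of the listed cells. The total numbers of missed and false messages are equal. Hence the average of $\alpha$ over clusters and outputs is at most $\pi P_e+O(d^{-3/2})$.

Under the uniform measure, the angle to $\bm e$ has density $\sin^{d-2}(\cdot)/Z_d$, where $Z_d$ is of order $d^{-1/2}$. A density on $[0,\pi]$ has entropy at most $\log\pi$, and $\log\sin$ is concave. Thus
\[
\int p\log p=\int p^*\log p^*\ge-(d-2)\log\sin\alpha-O(\log d).
\]
Since $I(\bm g_1,\dots,\bm g_{L_0};\bm y)\ge\sum_lI(\bm g_l;\bm y)$, Jensen's inequality shows that the left side of \eqref{eq:cap} is at least $-d\log\sin(\pi\epsilon)-o(d)$. Therefore $4\mu^2E/\pi^2\ge\cot^2(\pi\epsilon)-o(1)$.
\end{proof}

\subsection{Independent traffic}

A blind guess has PUPE tending to $1-\lambda$, so targets slightly below this value correspond to low signal-to-noise ratio.

\begin{theorem}\label{th:strict}
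Consider independent traffic with $0<\lambda<1/2$ and $\mu=3\lambda/2$. There are $c,\Delta_0>0$, depending only on $\lambda$, such that for $\epsilon=1-\lambda-\Delta$ and $0<\Delta<\Delta_0$,
\[
0<\Er<\infty\quad\text{and}\quad \Eb\ge(1+c\Delta^3)\Er .
\]
\end{theorem}

The better code is a union of regular triangles. Simplex codes are optimal for a single user \cite{Mul}, but here we need a separate argument that controls the interference of arbitrary binary codes.

We work with Poisson codes of intensity $\lambda$ and codewords $s\bm u_i$, where $\norm{\bm u_i}=1$ and $s>0$ is small. The constants $c,C>0$ may change from line to line. They are uniform in the code and in $\lambda$ on compact subsets of $(0,1/2)$. Put
\[
t=Q^{-1}(\lambda)>0,\quad t'=t-s/2,\quad\theta=e^{st-s^2/2},\quad\kappa=s\theta\phi(t),
\]
and $g(r)=Q(t-s-r)-\theta Q(t-r)$. Then $g'(r)=\theta\phi(t-r)(e^{-sr}-1)$ and $|g^{(4)}|\le Cs$. Hence, for all real $r$,
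\begin{equation}\label{eq:g}
g(r)=g(0)-\kappa\Big(\frac{r^2}2+\frac{t'r^3}3\Big)+O(sr^4).
\end{equation}
Below, $\xi$ is standard normal and $T$ ranges over tests with values in $[0,1]$.

\begin{lemma}\label{lem:scalar}
If $R$ has mean zero and a finite fourth moment, and is independent of $\xi$, then
\[
\sup_T\E[T(\xi+R+s)-\theta T(\xi+R)]\le\E g(R)+Cs\,\E R^4 .
\]
\end{lemma}

\begin{proof}
The function $D_0(y)=\phi(y-s)-\theta\phi(y)$ has the sign of $y-t$. Its $L^1$ norm and the suprema of $|D_0|$ and $|D_0''|$ are $O(s)$. With $D(y)=\E D_0(y-R)$, the supremum in the lemma is $\int D_+$, while $\E g(R)=\int_t^\infty D$.

Replacing $D$ by $D_1(y)=\E[D_0(y-R);|R|\le1]$ changes both integrals by at most $Cs\,\E R^4$. Their difference is then the integral of $|D_1|$ over the set where $D_1(y)(y-t)<0$. This set lies in $[t-1,t+1]$. On that interval $|D_0(y)|\ge cs|y-t|$, and $|D_1-D_0|\le Cs\,\E R^2$ by Taylor's formula. So the set has length at most $C\,\E R^2$, and on it $|D_1|\le Cs\,\E R^2$. Finally, $(\E R^2)^2\le\E R^4$.
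\end{proof}

Define $J_i=\sup_T\E[T(\bm y+s\bm u_i)-\theta T(\bm y)]$ and $\Lambda_i=(g(0)-J_i)/\kappa$. The quantity $\Lambda_i$ measures the loss caused by interference. A bar denotes an average over $i\in[M]$.

\begin{lemma}\label{lem:binary}
There is $c>0$ such that, for all small $s$, every binary codebook with $M/n\ge3/2-s^2$ has
\[
\bar\Lambda\ge\lambda s^2\Big(\frac34+\frac{ts}4+cs\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: linear estimation is nearly optimal.} Let $\bm U$ have columns $\bm u_i$, and set
\[
\bm G=\bm U^T\bm U,\quad\bm\Sigma=\bm I+\lambda s^2\bm U\bm U^T,\quad\bm\Gamma=\bm U^T\bm\Sigma^{-1}\bm U=\bm G(\bm I+\lambda s^2\bm G)^{-1},\quad d_i=1-\Gamma_{ii}.
\]
Since $\bm\Gamma\succeq0$ and $\bm G-\bm\Gamma\succeq\lambda s^2\bm\Gamma^2$, we have
\begin{equation}\label{eq:gam}
|\Gamma_{ij}|\le1,\qquad|G_{ij}-\Gamma_{ij}|\le\sqrt{d_id_j},\qquad\lambda s^2\sum_j\Gamma_{ij}^2\le d_i .
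\end{equation}
A hat denotes conditional expectation given $\bm y$. Put $\xi_i=\ip{\bm u_i}{\bm z}$ and
\[
\ell_i=\ip{\bm u_i}{\bm\Sigma^{-1}(\bm y-\E\bm y)}=\ip{\bm\Sigma^{-1}\bm u_i}{\bm z}+s\sum_j\Gamma_{ij}(x_j-\lambda),\qquad e_i^2=\E(\ell_i-\hat\xi_i)^2 .
\]
The variance of $\ell_i$ is $1-d_i$. Write $e^{s\xi_i-s^2/2}=1+s\xi_i+r_i$. The likelihood ratio of $\bm y+s\bm u_i$ with respect to $\bm y$ is $1+s\hat\xi_i+\hat r_i$. By \eqref{eq:palm}, it also equals $\hat x_i/\lambda$. Substituting into $\bm y=s\bm U\hat{\bm x}+\hat{\bm z}$ gives $\bm y-\E\bm y=\bm\Sigma\hat{\bm z}+\lambda s\bm U\hat{\bm r}$, so
\[
\bm\ell-\hat{\bm\xi}=\lambda s\bm\Gamma\hat{\bm r}.
\]
The Hermite expansion gives $\E\hat{\bm r}\hat{\bm r}^T\preceq\E\bm r\bm r^T=\sum_{m\ge2}s^{2m}\bm G^{\circ m}/m!$. The matrix $\bm\Gamma^2$ is an increasing function of $\bm G$. Thus Lemma~\ref{lem:BS} and von Neumann's trace inequality give $\tr(\bm\Gamma^2\bm G^{\circ m})\le\tr(\bm\Gamma^2\bm G)$. Using $\lambda s^2\bm\Gamma\preceq\bm I$ and $\lambda s^2\bm\Gamma\bm G=\bm G-\bm\Gamma$, we obtain
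\begin{equation}\label{eq:e}
\sum_ie_i^2\le\lambda^2s^6\tr(\bm\Gamma^2\bm G)\le s^2\sum_id_i .
\end{equation}

\emph{Step 2: the loss of one codeword.} Suppose first that $d_i\le1/2$. Let $\bm y_\perp$ be the component of $\bm y$ orthogonal to $\bm u_i$, and put $V=\ell_i/(1-d_i)-\xi_i$. The pair $(V,\bm y_\perp)$ is independent of $\xi_i$. Observing $\bm y$ is equivalent to observing $(\bm y_\perp,\xi_i+V)$, and adding $s\bm u_i$ to $\bm y$ only shifts the second component by $s$. Since $V$ is a linear form in independent Gaussian and centered Poisson variables,
\[
\E V^2=\frac{d_i}{1-d_i},\qquad\E V^3=\lambda s^3\sum_j\Gamma_{ij}^3+O(d_i^2),\qquad\E V^4\le Cd_i^2 .
\]
Both $\xi_i$ and $\hat\xi_i$ have conditional mean zero given $\bm y_\perp$. Hence $\E[V\mid\bm y_\perp]$ has $L^2$ norm at most $2e_i$. For $R=V-\E[V\mid\bm y_\perp]$, it follows that
\[
\E R^2\ge d_i-4e_i^2,\qquad|\E R^3-\E V^3|\le Ce_id_i,\qquad\E R^4\le Cd_i^2 .
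\]
The supremum in Lemma~\ref{lem:scalar} is unchanged by shifting $R$. Applying that lemma and \eqref{eq:g} conditionally on $\bm y_\perp$ yields
\begin{equation}\label{eq:fine}
\Lambda_i\ge\frac{d_i}2+\frac{t'}3\lambda s^3\sum_j\Gamma_{ij}^3-C(d_i^2+e_i^2).
\end{equation}
By \eqref{eq:gam}, the cubic term is $O(sd_i)$. So there is a constant $d_0>0$ such that $\Lambda_i\ge d_i/4-Ce_i^2$ whenever $d_i\le d_0$.

For $d_i>d_0$, the likelihood ratio of Step~1 and $\E r_i^2\le s^4$ give
\[
J_i\le s\,\E(\ell_i-t)_++se_i+Cs^2,\qquad g(0)=s\,\E(\xi-t)_++O(s^2).
\]
The third absolute moments of the Poisson summands of $\ell_i$ add up to $O(s)$. By Lindeberg replacement, $\E(\ell_i-t)_+=\E(\sqrt{1-d_i}\,\xi-t)_++o(1)$ uniformly as $s\to0$. Since $\E(\sigma\xi-t)_+$ is strictly increasing in $\sigma$, we get $\Lambda_i\ge c-Ce_i$. Combining the two cases, for every $i$,
\begin{equation}\label{eq:coarse}
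\Lambda_i\ge cd_i-Ce_i^2 .
\end{equation}

\emph{Step 3: a good code is nearly a tight frame.} Suppose the lemma fails. Then some sequence of binary codebooks has $s\to0$ and $\bar\Lambda\le\lambda s^2(3/4+ts/4+o(s))$. By \eqref{eq:e} and \eqref{eq:coarse}, $\bar d=O(s^2)$ and $\overline{e^2}=O(s^4)$.

Let $\mathcal G=\{i:d_i\le s^{7/4}\}$, let $w=1-|\mathcal G|/M$, and put $F_p=M^{-1}\sum_{i,j\in\mathcal G}\Gamma_{ij}^p$. Use \eqref{eq:fine} and \eqref{eq:gam} on $\mathcal G$, and \eqref{eq:coarse} outside it. The terms $\Gamma_{ij}^2/2+t's\Gamma_{ij}^3/3$ are nonnegative, so those with $j\notin\mathcal G$ may be dropped. The error terms average to $O(s^{15/4})$. After division by $\lambda s^2$,
\[
\frac{F_2}2+\frac{t's}3F_3+cws^{-1/4}\le\frac34+\frac{ts}4+o(s).
\]
The restriction $\bm\Gamma_{\mathcal G}$ has rank at most $n$ and trace at least $M(1-w-\bar d)$. By Cauchy--Schwarz, $F_2\ge3/2-3w-O(s^2)$. Together with $|F_3|\le F_2$, these inequalities force
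\begin{equation}\label{eq:F}
w\to0,\qquad F_2\to\frac32,\qquad F_3\le\frac34+o(1).
\end{equation}

\emph{Step 4: such a frame contains a triangle.} All indices now lie in $\mathcal G$. Let $\bm\Pi$ be the orthogonal projection onto the range of $\bm\Gamma_{\mathcal G}$. By \eqref{eq:F},
\[
\norm{\bm\Gamma_{\mathcal G}-\tfrac32\bm\Pi}_F^2\le MF_2-3\tr\bm\Gamma_{\mathcal G}+\tfrac94n\le o(M).
\]
Put $\bm N=3(\bm I-\bm\Pi)$ and $\bm N'=3\bm I-2\bm\Gamma_{\mathcal G}$. Let $\delta_i$ be the squared norm of row $i$ of $\bm N-\bm N'$, so that $\sum_i\delta_i=o(M)$. Both matrices have bounded entries and squared Frobenius norm $O(M)$, and $N'_{ii}\to1$ uniformly. Hence
\[
\sum_iN_{ii}^2=M+o(M),\qquad\sum_{i,j}N_{ij}^3=M(9-8F_3)+o(M)\ge3M-o(M).
\]
Write $N_{ij}=\ip{\bm p_i}{\bm p_j}$. From $\bm N^2=3\bm N$ we have $\sum_jN_{ij}^2=3N_{ii}\le9$, and so
\[
\sum_{i,j}N_{ij}^2\norm{\bm p_i-\bm p_j}^2=6\sum_iN_{ii}^2-2\sum_{i,j}N_{ij}^3\le o(M).
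\]
We can therefore choose $i$ and positive $\eta\to0$ with
\[
\delta_i+\sum_jN_{ij}^2\big(\norm{\bm p_i-\bm p_j}^2+\delta_j\big)\le\eta^2 .
\]
For this $i$, $\sum_jN_{ij}^2=3N_{ii}\to3$. The indices with $\norm{\bm p_i-\bm p_j}^2+\delta_j>\eta$ contribute at most $\eta$ to this sum. Each of the others contributes $1+o(1)$, so eventually there are exactly three of them.

For distinct $j,j'$ among these three, $N_{jj'}\to1$. Thus $\Gamma_{jj'}\to-1/2$, and $G_{jj'}\to-1/2$ by \eqref{eq:gam}. The sum of the three vectors $\bm u_j$ then has norm tending to zero. But each of its coordinates is an odd multiple of $n^{-1/2}$, so its norm is at least $1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
Define
\[
\Psi(s)=Q(t-s)-\kappa\lambda s^2(3+ts)/4 .
\]
This function is smooth, with $\Psi(0)=\lambda$ and $\Psi'(0)>0$. By \eqref{eq:palm}, the miss fraction $\epsilon'$ and list fraction $\lambda''$ of a Poisson code satisfy $1-\epsilon'\le\theta\lambda''+\bar J$. Also, $\theta\lambda+g(0)=Q(t-s)$. Lemmas~\ref{lem:poisson}(a) and~\ref{lem:binary} thus show that a small energy $s^2$ is achievable by binary codes only if
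\begin{equation}\label{eq:binfinal}
1-\epsilon\le\Psi(s)-cs^4 .
\end{equation}

For the real code, take three unit vectors at angles of $120^\circ$ in $\R^2$. Then $\ip{\bm u_i}{\bm y}=\xi_i+V$, where
\[
\E V=0,\qquad\E V^2=\tfrac32\lambda s^2,\qquad\E V^3=\tfrac34\lambda s^3,\qquad\E V^4=O(s^4).
\]
List message $i$ when $\ip{\bm u_i}{\bm y}>t+b$, where $b=O(s^2)$ is chosen to make the list fraction $\lambda$. By \eqref{eq:g}, one minus the miss fraction is $\theta\lambda+\E g(V-b)=\Psi(s)+O(s^5)$. Lemma~\ref{lem:poisson}(b) transfers this performance to independent traffic with density $3\lambda/2$.

Let $s_0$ be the small solution of $\Psi(s_0)=\lambda+\Delta$. It is of order $\Delta$. The real code gives $\sqrt{\Er}\le s_0+Cs_0^5$, while \eqref{eq:binfinal} gives $\sqrt{\Eb}\ge s_0+cs_0^4$. This proves the stated ratio. Finally, $\Er\ge2\Eb/\pi>0$ by Theorem~\ref{th:main}.
\end{proof}

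\section{Discussion}\label{sec:disc}

In the many-user limit, the whole cost of binary signaling is the cost of a peak constraint, and it never exceeds $1.96$ dB. Many users are essential here. A sum of $K_a$ binary symbols carries at most $\log(K_a+1)$ nats, so no bound uniform in the rate can hold for fixed $K_a$. The emulation itself is a linear identity, so the same front end $\bm R$ also applies under flat quasi-static fading and with several receive antennas.

The construction is not practical as it stands: its length is doubly exponential in the length of the emulated code. It gives no bound at the frame length $n=30000$ studied in \cite{GRAF}. Nor does the small gap in Theorem~\ref{th:strict} conflict with the numerical agreement reported there. Two questions remain: how large $\Eb/\Er$ can be for independent traffic, and whether it exceeds $1$ at small PUPE. By Theorem~\ref{th:main}, both can be studied with peak-limited codebooks in place of binary ones.

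\begin{thebibliography}{99}

\bibitem{Pol} Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{ZPT} I.~Zadik, Y.~Polyanskiy, and C.~Thrampoulidis, ``Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{KAFP} S.~S. Kowshik, K.~Andreev, A.~Frolov, and Y.~Polyanskiy, ``Energy efficient coded random access for the wireless uplink,'' arXiv:1907.09448, 2019.

\bibitem{HRV} K.~Hsieh, C.~Rush, and R.~Venkataramanan, ``Near-optimal coding for many-user multiple access channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, 2022.

\bibitem{Kow} S.~S. Kowshik, ``Improved bounds for the many-user MAC,'' arXiv:2201.00866, 2022.

\bibitem{KOND} D.~Pathayappilly Krishnan, K.~Okumus, K.-H. Ngo, and G.~Durisi, ``Minimum energy per bit of unsourced multiple access with location-based codebook partitioning,'' arXiv:2604.20643, 2026.

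\bibitem{ARF} K.~Andreev, P.~Rybin, and A.~Frolov, ``Unsourced random access,'' arXiv:2509.25074, 2025.

\bibitem{GRAF} A.~Glebov, P.~Rybin, K.~Andreev, and A.~Frolov, ``Energy efficiency of unsourced random access over the binary-input Gaussian channel,'' arXiv:2304.02598, 2023.

\bibitem{KM} S.~B. Korada and A.~Montanari, ``Applications of the Lindeberg principle in communications and statistical learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Tit} R.~C. Titsworth, ``A Boolean-function-multiplexed telemetry system,'' \emph{IEEE Trans. Space Electron. Telem.}, vol.~9, 1963.

\bibitem{Nes} Y.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{BF} H.~Boche and B.~Farrell, ``On the peak-to-average power ratio reduction problem for orthogonal transmission schemes,'' arXiv:1208.5280, 2012.

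\bibitem{VT} R.~R. Varshamov and G.~M. Tenengolts, ``Codes which correct single asymmetric errors,'' \emph{Avtomat. i Telemekh.}, vol.~26, 1965.

\bibitem{Chow} C.~K. Chow, ``On the characterization of threshold functions,'' in \emph{Proc. Symp. Switching Circuit Theory and Logical Design}, 1961.

\bibitem{BT} A.~Baernstein II and B.~A. Taylor, ``Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space,'' \emph{Duke Math. J.}, vol.~43, 1976.

\bibitem{BS} R.~B. Bapat and V.~S. Sunder, ``On majorization and Schur products,'' \emph{Linear Algebra Appl.}, vol.~72, 1985.

\bibitem{Gas} M.~Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{Mul} A.~Mulgund, ``Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture,'' arXiv:2607.14087, 2026.

\end{thebibliography}

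\end{document}
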